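# Sharp Likelihood-Ratio Growth and the Minimal Penalty for Softmax-Gated Multinomial-Logistic Mixtures of Experts with Unbounded Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax-gated mixtures of experts are trained with no bound on the gate, whereas their statistical theory usually confines the gate to a compact set. We determine what removing this bound costs in model selection. We consider affine gates and compactly parametrized multinomial-logistic experts, with covariates on a polytope in $\mathbb R^P$. With $r$ more experts than the truth, the log-likelihood ratio from $N$ observations is at most $(\lambda_P(r)+o(1))\log N$, where $\lambda_P(r)$ is an explicit integer. The bound is attained, for every $r$, at every truth with one expert. Consequently, for $P\ge2$, a penalty of $\kappa\log N$ per expert is consistent for all truths and all finite candidate ranges if and only if
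$$\kappa\ \ge\ \frac{P(P+1)}{2P+1}.$$
The threshold depends on neither the number of classes nor the expert parameter set. In particular, BIC is strongly consistent, and it remains so if only the gate parameters are counted. The proof combines a compactness theorem for softmax mixtures modulo affine rescalings with a sharp count of the shapes of softmax cells.

## 1 Introduction

### 1.1 Mixture of Experts Models

A mixture of experts (MoE) averages several predictors with weights that depend on the input (Jacobs et al., 1991; Jordan & Jacobs, 1994). Its standard form for classification is the softmax-gated multinomial-logistic MoE (SGMLMoE). Nguyen et al. (2024) studied estimation rates in this model. Tran et al. (2026) proposed to train it by a minorization-maximization (MM) algorithm and to choose the number of experts from a dendrogram of the fitted mixing measure, following related work on Gaussian experts (Do et al., 2026). They compare their selector with AIC, BIC and ICL, and point out that over-specification undermines the usual justification of these criteria.

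### 1.2 Maximum Likelihood with an Unbounded Gate

The two halves of Tran et al. (2026) concern different problems. Their MM updates are unconstrained, while their statistical arguments use a compact parameter space. Compactness excludes gates with sharp transitions. A sharp gate can confine an expert to a thin region in which the labels happen to be atypical. The number of such regions grows polynomially with $N$, so the gain in log-likelihood can be of order $\log N$. This is also the order of the BIC penalty. Whether BIC works therefore depends on a constant.

### 1.3 Model Selection and Minimal Penalties

For compactly parametrized mixtures, penalized likelihood is consistent under mild conditions on the penalty (Keribin, 2000). Gassiat & van Handel (2013, 2014) showed that the minimal penalty for strong consistency in location mixtures has order $\log\log N$. Their key estimate is a local entropy bound that does not deteriorate at small scales. Order selection for MoE is treated by Olteanu & Rynkiewicz (2011) and, within a general theory for non-identifiable models, by Mendes (2026).

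Without compactness, the likelihood ratio for a two-component normal mixture diverges (Hartigan, 1985), at rate $\log\log N$ (Liu & Shao, 2004). The work closest to ours is Fukumizu (2003). It proves a lower bound of order $\log N$ for neural networks with at least two redundant hidden units, without a sharp constant. Related logarithmic thresholds arise for change points (Yao, 1988) and in scanning for a single geometric object (Arias-Castro et al., 2005). We know of no earlier determination of the constant for a softmax mixture. The difficulty is that the regions are coupled through one gate and the contributions of different experts can cancel.

### 1.4 Contributions and Paper Organization

We bound the likelihood ratio of an over-specified SGMLMoE with unbounded gates at every truth. We also find its exact first-order growth when one expert is tested against any number of experts (Theorem 1). The upper bound comes from a local entropy estimate that needs no identifiability of the parameters (Theorem 2). These results give the minimal penalty, including its constant (Theorem 3). Finally, we show that the constant must increase if the experts are unbounded too (Proposition 1).

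**Organization.** Section 2 sets up the model. Section 3 treats the likelihood ratio, and Section 4 treats order selection. All proofs are in the appendix.

## 2 Preliminaries

**SGMLMoE Models.** For $x\in\mathbb X\subset\mathbb R^P$ and $y\in[M]$, $M\ge2$, let
$$s_\theta(y\mid x)=\sum_{k=1}^K\mathsf g_k(x)\,\mathsf e_k(y\mid x),\qquad \mathsf g_k=\frac{e^{w_k}}{\sum_l e^{w_l}},\qquad \mathsf e_k(y\mid x)\propto\exp\big(\upsilon_{k,y}^\top(1,x)\big),$$
with $\upsilon_{k,M}=0$. The gate scores $w_k$ are **arbitrary** affine functions, and each $\upsilon_k$ lies in a set $\Upsilon$. Write $\Theta_K$ for the resulting parameter space. This is the model of Tran et al. (2026) with polynomial degree one. The models are nested in $K$, because an expert can be split into two equal copies.

**Standing Assumptions.**

- **(A1)** $\mathbb X$ is a convex polytope with nonempty interior. The covariate has a density on $\mathbb X$ that lies between two positive constants.
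- **(A2)** $\Upsilon$ is compact and has at least two points.
- **(A3)** The pairs $(x_n,y_n)$ are i.i.d. with conditional law $s_0=s_{\theta_0}$, where $\theta_0\in\Theta_{K_0}$. No element of $\Theta_K$ with $K<K_0$ represents $s_0$.

**Log-likelihood Ratio.** Put
$$\ell_N(\theta)=\sum_{n=1}^N\log\frac{s_\theta(y_n\mid x_n)}{s_0(y_n\mid x_n)},\qquad \Lambda_N(K)=\sup_{\theta\in\Theta_K}\ell_N(\theta).$$
We regard $s_\theta$ as an $\mathbb R^M$-valued function of $x$. Functions on $\mathbb X$ are extended by zero, and $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure.

## 3 Likelihood Ratio for SGMLMoE Models with Unbounded Gates

### 3.1 What Spare Experts Can Gain

Define $d_P(0)=0$ and, for $a\ge1$,
$$d_P(a)=\begin{cases}a,&P=1,\\ a(P+1)-1,&P\ge2.\end{cases}$$
This counts the degrees of freedom of a partition of $\mathbb X$ according to the largest of $a+1$ affine functions. Set
$$\lambda_P(r)=\max_{\substack{a,T\in\mathbb Z_{\ge0}\\ a+T=r}}\ \min\{PT,\ d_P(a)\}.\tag{1}$$

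**Interpretation.** Let $K_0=1$. We can spend $a$ spare experts on copies of the true one, separated by sharp boundaries. The classifier does not change, so the boundaries can be moved freely. Each of the other $T$ spare experts occupies a thin layer along one boundary and fits the noise there. A layer uses at most $P$ degrees of freedom, the partition supplies $d_P(a)$, and each degree of freedom that is used gains $\log N$. The upper bound below says that no other configuration does better.

### 3.2 Growth of the Likelihood Ratio

**Theorem 1 (Likelihood ratio).** *Let $K\ge K_0$.*

*(a) Almost surely, $\limsup_{N\to\infty}\Lambda_N(K)/\log N\le\lambda_P(K-K_0)$.*

*(b) Let $a,T\ge0$ be integers with $aK_0+T\le K-K_0$. For every $\eta>0$,*
$$\mathbb P\Big(\Lambda_N(K)\ge\big(\min\{PT,d_P(a)\}-\eta\big)\log N\Big)\to1 .$$

*In particular, if $K_0=1$, then $\Lambda_N(K)/\log N\to\lambda_P(K-1)$ in probability.*

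**Table 1.** The limit of $\Lambda_N(K)/\log N$ when $K_0=1$.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $K\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| $P=1$ | 0 | 1 | 1 | 2 | 2 | 3 | 3 | $\sim K/2$ |
| $P\ge2$ | 0 | $P$ | $P$ | $2P$ | $2P+1$ | $3P$ | $3P+2$ | $\sim\frac{P(P+1)}{2P+1}K$ |

### 3.3 Local Entropy

Part (a) rests on a deterministic statement about the model near the truth.

**Theorem 2 (Local entropy).** *Let $K\ge K_0$ and $\delta>0$. For all small $\epsilon$, the set $\{s_\theta:\theta\in\Theta_K,\ \|s_\theta-s_0\|\le\epsilon\}$ is covered by at most*
$$C_\delta\,\epsilon^{-2\lambda_P(K-K_0)}\,\log^C(1/\epsilon)$$
*balls of radius $\delta\epsilon$.*

## 4 Minimal Penalty and Order Selection for SGMLMoE

Fix a largest candidate order $\bar K\ge2$. For $\kappa\ge0$, let
$$\widehat K_N\in\arg\max_{1\le K\le\bar K}\Big\{\sup_{\theta\in\Theta_K}\sum_{n=1}^N\log s_\theta(y_n\mid x_n)-\kappa K\log N\Big\},\qquad \kappa_P(\bar K)=\max_{1\le r<\bar K}\frac{\lambda_P(r)}r .$$

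**Theorem 3 (Minimal penalty).**

*(a) If $\kappa>\kappa_P(\bar K)$, then for every truth with $K_0\le\bar K$, almost surely $\widehat K_N=K_0$ for all large $N$.*

*(b) If $\kappa<\kappa_P(\bar K)$, then for every truth with $K_0=1$, $\mathbb P(\widehat K_N>K_0)\to1$.*

*(c) For $P\ge2$, the selector is consistent for every $\bar K$ and every truth with $K_0\le\bar K$ if and only if $\kappa\ge P(P+1)/(2P+1)$. For $P=1$, we have $\kappa_1(\bar K)=1/2$ whenever $\bar K\ge3$.*

**Consequences for Classical Criteria.** BIC corresponds to $\kappa=M(P+1)/2$, so it is strongly consistent. Counting only the gate parameters gives $\kappa=(P+1)/2$. This penalty is $M$ times smaller and is still strongly consistent. Counting only the gate slopes gives $\kappa=P/2$, which fails for $P\ge2$ and $\bar K\ge8$.

Any penalty of order $o(\log N)$, such as AIC, overestimates $K_0$ with probability tending to one once $\bar K\ge2K_0+1$. This follows from Theorem 1 with $a=T=1$.

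If $\mathbb X$ is an arbitrary convex body, our proof gives Theorem 1(a) with $P(K-K_0)$ in place of $\lambda_P(K-K_0)$. Hence BIC is strongly consistent in that case too.

**Corollary 1 (The over-specified fit).** *Let $K\ge2K_0+1$, and let $\widehat\theta_N\in\Theta_K$ satisfy $\ell_N(\widehat\theta_N)\ge\Lambda_N(K)-1$. Fix $0<\beta<1/(PK)$. There are $c,C>0$ such that, with probability tending to one,*
$$c\sqrt{\frac{\log N}N}\le\|s_{\widehat\theta_N}-s_0\|\le C\sqrt{\frac{\log N}N},\qquad \max_{k,l}|\nabla(\widehat w_k-\widehat w_l)|\ge N^{\beta}.$$

Thus the logarithm in the density rate of this estimator cannot be removed, and its gate leaves every compact set.

**Unbounded Experts.** The compactness in (A2) is needed for these constants.

**Proposition 1.** *Let $M$ be even and $s_0\equiv1/M$, and leave the experts unconstrained. Then $\Lambda_N(M)\ge\big(P\binom M2-o_{\mathbb P}(1)\big)\log N$. Hence every $\kappa<MP/2$ is inconsistent when $\bar K\ge M$.*

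**Conclusion and Perspectives.** With bounded experts, the gate alone sets the price of an extra expert, and the price is slightly below what BIC charges for the gate. With unbounded experts and even $M$, BIC cannot be scaled by any factor below $P/(P+1)$. We have not proved that BIC is consistent in that fully unconstrained model. We also leave open the exact limit in Theorem 1 for $K_0\ge2$, gate scores of higher degree, and candidate ranges that grow with $N$.

## Impact Statement

This work is theoretical. It concerns the calibration of model selection criteria and uses no data.

---

# Supplementary Materials

**Appendix Organization.** Sections A.2 and A.3 develop the two main tools, and Section A.4 combines them to prove Theorem 2. Sections A.5 and A.6 prove Theorem 1. Sections A.7–A.9 prove the results of Section 4.

## A Proofs of Main Results

### A.1 Technical Contributions

The main new steps are Proposition 2, which counts the shapes of softmax cells, and Lemma 2. The latter shows that these shapes account for all the non-compactness of the normalized differences $s_\theta-s_0$.

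Several ideas are borrowed.

- Lemma 2 is modeled on concentration-compactness and profile decompositions (Lions, 1984; Gérard, 1998).
- That a polytope has only polylogarithmically many essentially different caps is familiar from Bárány & Larman (1988).
- Lemma 1(c) uses the packing argument of Dudley (1978).
- The lower bound uses a truncated second moment, as in Ingster (1997), and a rank computation for parallel redrawings (see Whiteley, 1996).
- It also uses the fact that shifted copies of the whole true model leave the density unchanged. Zhang & Zhang (2026) observe this for Gaussian experts.

**Conventions.** Rescale the covariates so that $\mathbb X$ has volume $|\mathbb X|=1$. Constants $c,C>0$ may depend on $P,M,K$, the covariate law, $\Upsilon$ and $s_0$. They never depend on the fitted gate. The symbol $\widetilde O$ hides a fixed power of $\log R$, where $R\ge2$.

### A.2 Counting the Shapes of Softmax Cells

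Let $\mathbb B$ be the unit ball. By John's theorem, each convex body $A$ has an affine bijection $\tau_A$ with $\tau_A(\mathbb B)\subset A\subset\tau_A(P\mathbb B)$. We fix one such map for each $A$.

Put $A^{[t]}=A+t(A-A)$. Then $(A^{[s]})^{[t]}=A^{[s+t+2st]}$ and $|A^{[t]}|\le C(1+t)^P|A|$. For convex bodies $A$ and $B$,
$$|A\cap B|\ge|B|/m\quad\Longrightarrow\quad B\subset A^{[Cm]}.\tag{2}$$
To see this, normalize so that $\mathbb B\subset A\cap B\subset P\mathbb B$. A point $z\in B$ spans with $\mathbb B$ a subset of $B$ of volume at least $c|z|$. Hence $|z|\le Cm$.

Call $A$ and $B$ *comparable* if $A\subset B^{[C]}$ and $B\subset A^{[C]}$ for a constant $C$. This relation is transitive after enlarging $C$. A family of bodies *has $\mathcal N$ shapes* if there is a list of at most $\mathcal N$ bodies such that each member is comparable to one on the list. For families of tuples, comparability is coordinatewise.

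**Lemma 1.**

*(a) For a convex body $A$ and $m\ge1$, the convex bodies $B\subset A$ with $|B|\ge|A|/m$ have $O(m^P)$ shapes.*

*(b) Let $V\subset\mathbb X$ be a polytope with $O(1)$ facets. The sets $V\cap H$, where $H$ is a halfspace and $|V\cap H|\ge1/R$, have $\widetilde O(1)$ shapes.*

*(c) Consider the labeled partitions of $\mathbb X$ given by the first maximizer among $a+1$ affine functions. There is a list of $\widetilde O(R^{d_P(a)})$ of them such that every such partition agrees with a listed one outside a set of volume at most $1/R$.*

*Proof.* (a) Let $\Delta$ be the simplex spanned by $P+1$ independent uniform points of $A$. We claim that
$$\mathbb P(|\Delta|\le t|A|)\le Ct,\tag{3}$$
with $C$ depending only on $P$. Normalize $A$ by $\tau_A$. Then $P!\,|\Delta|=h_1\cdots h_P$, where $h_i$ is the distance of point $i+1$ from the affine span of the first $i$ points. For $i<P$ that span has codimension at least two, so the conditional mean of $1/h_i$ is bounded. The conditional probability that $h_P\le u$ is at most $Cu$. These two facts give (3).

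By (3), there is $c_0>0$ such that a random simplex in any convex body $B$ has volume at least $c_0|B|$ with probability at least $1/2$.

Consider bodies $B_1,\dots,B_{\mathcal N}\subset A$ with volumes in $[|A|/m,\,2|A|/m]$ and pairwise intersections of volume less than $c_0|A|/m$. The events $\{\Delta\subset B_i,\ |\Delta|\ge c_0|B_i|\}$ are disjoint. Each has probability at least $m^{-P-1}/2$, and each implies $|\Delta|\le2|A|/m$. So (3) gives $\mathcal N\le Cm^P$. By (2), a maximal such family is a valid list for this range of volumes. Summing over dyadic ranges proves (a).

(b) Triangulate $V$ into $O(1)$ simplices. By (2), $V\cap H$ is comparable to $\Delta\cap H$ for one of the simplices $\Delta$. Take affine coordinates in which $\Delta=\{z\ge0:\sum z_i\le1\}$ and the origin is a vertex deepest in $H$. Then $H=\{\sum c_iz_i\le1\}$ with $c_i\ge0$. With $t_i=\min(1,1/c_i)$,
$$\prod_i[0,t_i/P]\ \subset\ \Delta\cap H\ \subset\ \prod_i[0,t_i].$$
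Each $t_i$ lies in $[c/R,1]$. Round it to a power of two.

(c) The case $a=0$ is trivial. Otherwise, the partitions induce $O(m^{d_P(a)})$ labelings of any $m$ points. For $P=1$ this holds because the cells are intervals. For $P\ge2$, subtract one affine function from all the others. The labeling is then constant on each face of an arrangement of $O(m)$ hyperplanes through the origin of $\mathbb R^{a(P+1)}$, and there are $O(m^{a(P+1)-1})$ faces.

Suppose that $\mathcal N\ge2$ partitions differ pairwise on volume more than $1/R$. Then $\lceil2R\log\mathcal N\rceil$ uniform points distinguish them all with positive probability. Thus $\mathcal N\le C(R\log\mathcal N)^{d_P(a)}$, which gives $\mathcal N=\widetilde O(R^{d_P(a)})$. Take a maximal family. ∎

**Proposition 2 (Shapes of softmax cells).** *Fix $r\ge0$. For affine functions $w_0,\dots,w_r$ and $\gamma\ge0$, let*
$$Q_k=\{x\in\mathbb X:\ w_k(x)\ge\max_lw_l(x)-\gamma\}.$$
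*As the functions and $\gamma$ vary, the tuples $(Q_k:|Q_k|\ge1/R)$ have $\widetilde O(R^{\lambda_P(r)})$ shapes.*

*Proof.* **Step 1: A Partial Order.** We may assume $R\ge r+1$. Relabel so that $|Q_0|\ge|Q_1|\ge\cdots$. The sets cover $\mathbb X$, so $|Q_0|\ge1/(r+1)$ and $Q_0$ is comparable to $\mathbb X$.

Let $\Gamma$ be the enlargement in (2) for $m=r+1$. Among the indices with $|Q_k|\ge1/R$, call $l$ a *parent* of $k$ if $l<k$ and $Q_k\subset Q_l^{[\Gamma]}$. The transitive closure of this relation is a partial order.

At the cost of a factor $\widetilde O(1)$, we may fix the relabeling, the retained indices, the parent relation, and each retained volume up to a factor of two. Let $T$ be the largest size of an antichain of nonzero retained indices. We give two bounds on the number of shapes.

**Step 2: Counting along Chains.** Dilworth's theorem (1950) states that a finite partial order whose largest antichain has size $T$ is a union of $T$ chains. Let $k_1<k_2<\cdots$ be one of these chains.

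By Lemma 1(a), $Q_{k_1}$ has $O(|Q_{k_1}|^{-P})$ shapes. Given a listed body $B$ comparable to $Q_{k_{i-1}}$, we have $Q_{k_i}\subset B^{[C]}$. This leaves $O\big((|Q_{k_{i-1}}|/|Q_{k_i}|)^P\big)$ shapes for $Q_{k_i}$. The product along the chain telescopes to $O(R^P)$. Hence there are $O(R^{PT})$ shapes in all.

**Step 3: Parents Determine a Cell.** Let $\mathcal U$ contain $0$ and all parents of $k$. Put
$$Q_k^{\mathcal U}=\{x\in\mathbb X:\ w_k(x)\ge\max_{l\in\mathcal U}w_l(x)-\gamma\}\ \supset\ Q_k.$$
We claim that $|Q_k^{\mathcal U}|\le(r+1)|Q_k|$.

Some $w_l$ is the largest of all $r+1$ functions on a set $B\subset Q_k^{\mathcal U}$ with $|B|\ge|Q_k^{\mathcal U}|/(r+1)$. Note that $B\subset Q_l$. Suppose $|B|>|Q_k|$. Then $l<k$, and (2) gives $Q_k\subset Q_k^{\mathcal U}\subset Q_l^{[\Gamma]}$. So $l$ is a parent of $k$ and belongs to $\mathcal U$. On $B$ we then have $w_k\ge w_l-\gamma=\max_jw_j-\gamma$. Thus $B\subset Q_k$, a contradiction. Hence $|B|\le|Q_k|$, which proves the claim.

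**Step 4: Counting through an Antichain.** Let $\mathcal A$ be an antichain of $T$ nonzero indices. Let $\mathcal U$ consist of $0$ and all ancestors of elements of $\mathcal A$, and let $\mathcal D$ be the remaining retained indices. These three sets are disjoint, so $|\mathcal U|-1+|\mathcal D|\le r-T$.

Let $(V_l)_{l\in\mathcal U}$ be the partition of $\mathbb X$ by the first maximizer among $(w_l)_{l\in\mathcal U}$. By Lemma 1(c), it agrees with one of $\widetilde O(R^{d_P(|\mathcal U|-1)})$ listed partitions $(\widetilde V_l)$ outside volume $1/(2(r+1)R)$.

Let $k\in\mathcal U\cup\mathcal A$. All its parents lie in $\mathcal U$, so Step 3 applies. With $H=\{w_k\ge w_l-\gamma\}$ we have $Q_k^{\mathcal U}\cap V_l=V_l\cap H$. For some $l$, this set has volume at least $|Q_k^{\mathcal U}|/(r+1)$. By (2), the bodies
$$Q_k,\qquad Q_k^{\mathcal U},\qquad V_l\cap H,\qquad \widetilde V_l\cap H$$
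are comparable, after taking closures. By Lemma 1(b), the last has $\widetilde O(1)$ shapes once the listed partition is fixed.

Each index in $\mathcal D$ contributes a factor $O(R^P)$, by Lemma 1(a). Since $d_P(a)+P\le d_P(a+1)$, the total is $\widetilde O(R^{d_P(r-T)})$.

The better of Steps 2 and 4 has exponent $\min\{PT,d_P(r-T)\}\le\lambda_P(r)$. ∎

If $\mathbb X$ is only a convex body, Lemma 1(a) still gives $O(R^{Pr})$ shapes. The polytope assumption is used nowhere outside this proposition.

### A.3 Compactness Modulo Affine Rescalings

Each $\mathsf g_k$ is log-concave on $\mathbb X$. Let $\bar g_k$ be its maximum, attained at $\bar x_k$. Its *core* is the convex body
$$A_k=\{x\in\mathbb X:\mathsf g_k(x)\ge\bar g_k/e\}.$$
By concavity,
$$\{\mathsf g_k\ge e^{-t}\bar g_k\}\subset\bar x_k+t(A_k-\bar x_k)\quad(t\ge1),\qquad\text{so}\qquad\|\mathsf g_k\|^2\le C\bar g_k^2|A_k|.\tag{4}$$
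For a convex body $B$, define the unitary operator $U_B\phi=|\det\tau_B|^{-1/2}\,\phi\circ\tau_B^{-1}$ on $L^2(\mathbb R^P;\mathbb R^M)$.

**Lemma 2 (Profile decomposition).** *Consider a sequence of parameters $\theta\in\Theta_K$, numbers $\epsilon>0$ with $\|s_\theta-s_0\|\le\epsilon$, and bodies $B_k$ uniformly comparable to the cores $A_k$. There are a subsequence and fixed functions $\phi_1,\dots,\phi_K\in L^2$ such that*
$$\Big\|\frac{s_\theta-s_0}\epsilon-\sum_kU_{B_k}\phi_k\Big\|\to0 .$$
*Moreover, $\phi_k=0$ for every $k$ with $\|\mathsf g_k\|/\epsilon\to0$.*

*Proof.* We pass to subsequences freely.

**Step 1: A Bound for Exponential Sums.** Let $\Phi(z)=\sum_{i=1}^mb_ie^{\alpha_i\cdot z}$, where $m$ and the $\alpha_i$ are bounded and the $b_i\in\mathbb R^M$ are arbitrary. Let $[\Phi]$ be the largest norm of a partial derivative of $\Phi$ at $0$ of order less than $m$, including order zero. Then
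$$|\Phi(z)|\le C\,[\Phi]\,(1+|z|)^{2m}\max_i|e^{\alpha_i\cdot z}|\qquad(z\in\mathbb C^P).\tag{5}$$
Indeed, let $\sum_{q<m}p_qt^q$ be the Hermite interpolant of $e^t$ at the nodes $\alpha_i\cdot z$. By the Hermite–Genocchi formula, all divided differences are at most $\max_i|e^{\alpha_i\cdot z}|$ in modulus. Newton's formula then gives $|p_q|\le C(1+|z|)^m\max_i|e^{\alpha_i\cdot z}|$. Finally,
$$\Phi(z)=\sum_{q<m}p_q\sum_ib_i(\alpha_i\cdot z)^q,$$
and the inner sum is the $q$-th derivative of $\Phi$ at $0$ in direction $z$. This proves (5).

**Step 2: Grouping the Experts.** Write $\tau_k=\tau_{B_k}$ and $\hat g_k=(\mathsf g_k/\bar g_k)\circ\tau_k$. The maps $\tau_k$ are bounded. The sets $\tau_k^{-1}A_k$ are uniformly bounded and have volume at least $c$. By (4),
$$\hat g_k(z)\le Ce^{-c|z|}\qquad\text{and}\qquad\int\hat g_k\ge c.$$
Apply Blaschke's selection theorem to the convex superlevel sets of $\hat g_k$ at rational levels. It shows that $\hat g_k$ converges almost everywhere, and hence in $L^2$, to a nonzero limit.

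For each pair $k,l$, we may assume that $\tau_k^{-1}\tau_l$ either converges in the affine group or leaves all its compact subsets. We may also assume that the gradient of $(w_l-w_k)\circ\tau_k$ either converges or tends to infinity. Write $k\sim l$ if both converge. This is an equivalence relation. Summing over its classes $J$,
$$s_\theta-s_0=\sum_JF_J,\qquad F_J=\sum_{l\in J}\mathsf g_l\,(\mathsf e_l-s_0).$$
Discard the classes with $F_J\equiv0$. Represent each remaining class by an index $k$ that maximizes $\|\mathsf g_k\|$ in it.

**Step 3: Each Class Has a Limiting Profile.** Let $l\in J$. The function $\mathsf g_l\circ\tau_k$ is a constant multiple of $\hat g_k(z)e^{a_l\cdot z}$, with $a_l$ bounded. Its maximum is attained in the bounded set $\tau_k^{-1}A_l$, where $\hat g_ke^{a_l\cdot z}\le C$. So (4), applied to $\mathsf g_l$, gives
$$\hat g_k(z)e^{a_l\cdot z}\le Ce^{-c|z|}.\tag{6}$$

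Let $D$ be the product of the softmax denominators of all fitted experts, all true experts and the true gate. By (A2), $c\le D\le C$ on $\mathbb X$. Each $D\,(\mathsf e_l-s_0)$ is an exponential sum with boundedly many terms and bounded frequencies. Hence
$$F_J\circ\tau_k=\frac{\hat g_k\,\Phi}{D\circ\tau_k},$$
with $\Phi$ as in Step 1. Each exponent of $\Phi$ has the form $a_l\cdot z+\beta\cdot(\tau_k(z)-\tau_k(0))$ with $\beta$ bounded. The second term is bounded on the support of $\hat g_k$. Therefore (5) and (6) give
$$|F_J\circ\tau_k(z)|\le C\,[\Phi]\,(1+|z|)^{2m}e^{-c|z|}.$$

By (5) and Montel's theorem, $\Phi/[\Phi]$ converges locally uniformly to an entire function. The limit has a nonzero derivative of order less than $m$ at $0$, so it is nonzero almost everywhere on $\mathbb R^P$. We may assume that $D\circ\tau_k$ converges pointwise. Dominated convergence now yields
$$U_{B_k}^{-1}F_J/\|F_J\|\to\psi_J\quad\text{in }L^2.$$
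Here $\|\psi_J\|=1$, and $\psi_J$ vanishes wherever $\lim\hat g_k$ does.

**Step 4: Different Classes Are Asymptotically Orthogonal.** Let $k$ and $l$ represent classes $J\ne J'$.

Suppose first that $\tau_k^{-1}\tau_l$ leaves all compact sets. Approximate $\psi_J$ and $\psi_{J'}$ by bounded functions supported in a ball $\rho\mathbb B$. The inner product of their images under $U_{B_k}$ and $U_{B_l}$ is at most a constant times
$$\frac{|E\cap E'|}{\sqrt{|E||E'|}},\qquad E=\tau_k(\rho\mathbb B),\quad E'=\tau_l(\rho\mathbb B).$$
This ratio tends to zero. Otherwise (2) would keep $\tau_k^{-1}\tau_l$ and its inverse bounded along a subsequence.

Suppose next that $\tau_k^{-1}\tau_l$ converges. Then $(\mathsf g_l/\bar g_l)\circ\tau_k$ converges in $L^2$, and we may assume it converges almost everywhere. Its ratio to $\hat g_k$ is the exponential of an affine function whose gradient tends to infinity. Such affine functions cannot have finite limits on a set of positive measure. So the two limiting gates have disjoint supports up to a null set. The same then holds for the two profiles in the coordinates of $\tau_k$.

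In both cases $\langle F_J,F_{J'}\rangle=o(\|F_J\|\|F_{J'}\|)$. Hence $\sum_J\|F_J\|^2\le(1+o(1))\epsilon^2$, and we may assume $\|F_J\|/\epsilon\to t_J$. Set $\phi_k=t_J\psi_J$ for the representative of $J$, and $\phi_l=0$ for all other indices. Since $\|F_J\|\le C\|\mathsf g_k\|$, the last assertion follows. ∎

**Lemma 3 (Tied scores).** *For each $K\ge1$ there are $\epsilon_0,C>0$ with the following property. If $\theta\in\Theta_K$ and $\|s_\theta-s_0\|\le\epsilon_0$, then $K\ge K_0$, and some $K_0$ of the gate scores differ pairwise by at most $C$ on $\mathbb X$.*

*Proof.* It suffices to find such scores along a subsequence of any sequence with $\|s_\theta-s_0\|\to0$. We may assume that the experts converge. We may also assume that each $w_k-w_l$ either converges, or has coefficient norm tending to infinity and converges after normalization.

Group the indices whose differences converge. Take a ball in $\mathbb X$ that avoids the zero sets of the normalized limits. On this ball, the scores of one group exceed all other scores by amounts tending to infinity. There $s_\theta$ converges to an SGMLMoE formed from that group alone. The limit equals $s_0$ on the ball, and hence on $\mathbb X$ by analyticity. By (A3), the group has at least $K_0$ members. ∎

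### A.4 Proof of Theorem 2

Let $r=K-K_0$ and $R=\epsilon^{-2}\log(1/\epsilon)$. Suppose $\|s_\theta-s_0\|\le\epsilon$, with $\epsilon$ small. Call $k$ *visible* if $\|\mathsf g_k\|^2\ge1/R$. For a visible $k$ we have $\bar g_k\ge R^{-1/2}$, and (4) gives $|A_k|\ge c/R$.

**Step 1: Shapes of the Visible Cores.** Delete all but one of the $K_0$ tied scores from Lemma 3. Let $W$ be the maximum of the remaining $r+1$ scores. Every index $k$ has a remaining index $k'$ such that
$$|\log\mathsf g_k-(w_{k'}-W)|\le C\quad\text{on }\mathbb X.$$
Form the sets $Q_{k'}$ of Proposition 2 from the remaining scores, with $\gamma=\log R$.

Let $k$ be visible. On $A_k$ we have $\log\mathsf g_k\ge-\gamma/2-1$, so $A_k\subset Q_{k'}$. On $Q_{k'}$ we have $\log\mathsf g_k\ge-\gamma-C$, so (4) gives $|Q_{k'}|\le(\gamma+C)^P|A_k|$. By Lemma 1(a), the shape of $Q_{k'}$ leaves $\widetilde O(1)$ shapes for $A_k$.

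Proposition 2 therefore gives a list of $\widetilde O(R^{\lambda_P(r)})$ tuples $(B_k)$ that represent the visible cores of all such $\theta$.

**Step 2: Boundedly Many Balls per Shape.** Let $\chi_1,\chi_2,\dots$ be dense in $L^2$. We claim there is $i_0=i_0(\delta)$ with the following property for all $\epsilon\le1/i_0$. Whenever $(B_k)$ represents the visible cores of $\theta$, the function $(s_\theta-s_0)/\epsilon$ lies within $\delta$ of
$$\sum_{k\text{ visible}}U_{B_k}\chi_{i_k}\qquad\text{for some indices }i_k\le i_0 .$$

Otherwise there is a sequence of counterexamples with $i_0\to\infty$, $\epsilon\to0$ and a fixed set of visible indices. For invisible $k$, put $B_k=A_k$ and note that $\|\mathsf g_k\|/\epsilon\to0$. Apply Lemma 2, and approximate each $\phi_k$ within $\delta/(2K)$ by some $\chi_i$. This is a contradiction.

Each listed tuple thus requires at most $i_0^K$ balls. ∎

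### A.5 Proof of Theorem 1(a)

Let $\xi_\theta=\log(s_\theta/s_0)$. By (A2), all $s_\theta$ are bounded below, so $|\xi_\theta|\le C$. Using (A1) and $\mathbb E\xi_\theta=-\mathbb E(e^{\xi_\theta}-1-\xi_\theta)$, we obtain
$$\mathbb Ee^{\xi_\theta/2}\le e^{-c\|s_\theta-s_0\|^2},\tag{7}$$
$$\mathbb E(\xi_\theta-\xi_{\theta'})^2\le C\|s_\theta-s_{\theta'}\|^2,\qquad|\mathbb E(\xi_\theta-\xi_{\theta'})|\le C\|s_\theta-s_{\theta'}\|\big(\|s_\theta-s_0\|+\|s_{\theta'}-s_0\|\big).\tag{8}$$
Fix $\eta\in(0,1)$ and a large power of two $\bar N$. We treat all $N\in(\bar N/2,\bar N]$ at once. Each of Steps 1–3 fails with probability $O(1/\bar N)$.

**Step 1: A Net of Polynomial Size.** Round the expert parameters to accuracy $\bar N^{-2}$. For each difference $u=w_k-w_l$ with coefficient norm $|u|\le\bar N^3$, round $u$ to the same accuracy. For every other difference, round $u/|u|$ instead. These data split $\Theta_K$ into at most $\bar N^C$ blocks.

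Fix a block. Outside a fixed union of at most $K^2$ slabs, of total probability $O(\bar N^{-2})$, each difference of the second kind has modulus at least $\bar N$ and a sign determined by the block. Since $\mathsf g_k=1/\sum_le^{w_l-w_k}$, two parameters in the block satisfy $|\xi_\theta-\xi_{\theta'}|\le C\bar N^{-2}$ outside the slabs.

The slabs of one block contain at least $q$ of the first $\bar N$ covariates with probability at most $(C/\bar N)^q$. Take $q$ to be a large constant and apply a union bound. Then, within every block,
$$|\ell_N(\theta)-\ell_N(\theta')|\le C,\qquad\|s_\theta-s_{\theta'}\|\le C/\bar N.$$
Form a net by choosing one parameter from each block and adding a parameter that represents $s_0$.

**Step 2: Localization.** Let $\epsilon^2=C_1\log\bar N/\bar N$. If $\|s_\theta-s_0\|>\epsilon$, then (7) gives
$$\mathbb P\big(\ell_N(\theta)\ge-\log\bar N\big)\le\bar N^{1/2-cC_1/2}.$$
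For large $C_1$, a union bound shows that $\ell_N<-\log\bar N$ at all such net points. Call the other net points *near*.

**Step 3: Small Increments.** Let $\theta,\theta'$ be near, with $\|s_\theta-s_{\theta'}\|\le2\delta\epsilon$ and $\delta\le1$. For $t>0$, boundedness and (8) give $\log\mathbb Ee^{t(\xi_\theta-\xi_{\theta'})}\le C_t\delta\epsilon^2$. Hence
$$\mathbb P\big(\ell_N(\theta)-\ell_N(\theta')\ge\eta\log\bar N\big)\le\bar N^{-t\eta+C_tC_1\delta}.$$
Choose $t$ large and then $\delta$ small. By a union bound, all these increments are less than $\eta\log\bar N$.

**Step 4: Conclusion.** Write $\lambda=\lambda_P(K-K_0)$. By Theorem 2, there are at most $\bar N^{\lambda+o(1)}$ near points such that every near point is within $2\delta\epsilon$ of one of them.

For each fixed $\theta'$, the process $e^{\ell_N(\theta')}$ is a nonnegative martingale with mean one. It therefore exceeds $\bar N^{\lambda+\eta}$ at some time with probability at most $\bar N^{-\lambda-\eta}$. Combining the four steps,
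$$\max_{\bar N/2<N\le\bar N}\Lambda_N(K)\le(\lambda+2\eta)\log\bar N+C$$
with probability $1-O(\bar N^{-\eta/2})$. Apply the Borel–Cantelli lemma along powers of two, and let $\eta\downarrow0$. ∎

### A.6 Proof of Theorem 1(b)

**Lemma 4 (Truncated second moment).** *Fix $\eta>0$ and $\beta_1,\dots,\beta_T>0$. For each $N$, let $\mathcal T=\prod_{b\le T}\mathcal T_b$ be a finite set with $|\mathcal T_b|\ge N^{\beta_b+\eta}$. For $t\in\mathcal T$ and $b\le T$, let $\zeta_{t,b}(x,y)$ have mean zero. Assume that, uniformly in the indices:*

1. *$\sup|\zeta_{t,b}|\to0$ and $N\,\mathbb E\zeta_{t,b}^2=(2\beta_b+o(1))\log N$;*
2. *$N\,\mathbb E\zeta_{t,b}\zeta_{t',b'}\to0$, unless $b=b'$ and $t_b=t'_b$.*

*Then, with probability tending to one,*
$$\max_{t\in\mathcal T}\sum_{n\le N}\log\Big(1+\sum_b\zeta_{t,b}(x_n,y_n)\Big)\ge\Big(\sum_b\beta_b-\eta\Big)\log N.$$

*Proof.* For $I\subset[T]$, put $\beta_I=\sum_{b\in I}\beta_b$ and
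$$L_{t,I}=\prod_{n\le N}\Big(1+\sum_{b\in I}\zeta_{t,b}(x_n,y_n)\Big).$$
Write $L_t=L_{t,[T]}$, and let $\mathbb P_t$ be the product law with density $L_t$.

A second-order expansion of the logarithm shows that, under $\mathbb P_t$, the variable $\log L_{t,I}$ has mean $(\beta_I+o(1))\log N$ and variance $O(\log N)$. So the event
$$\mathcal E_t=\big\{|\log L_{t,I}-\beta_I\log N|\le\tfrac\eta4\log N\ \text{ for all }I\big\}$$
satisfies $\mathbb P_t(\mathcal E_t)\to1$ uniformly in $t$. Therefore $S=|\mathcal T|^{-1}\sum_tL_t\mathbf 1_{\mathcal E_t}$ has $\mathbb ES\to1$.

For a pair $t,t'$, let $I=\{b:t_b=t'_b\}$. The second assumption gives $\mathbb E[L_{t,I^c}L_{t'}]=1+o(1)$. Thus pairs with $I=\emptyset$ contribute at most $1+o(1)$ to $\mathbb ES^2$.

If $I\ne\emptyset$, then $L_t\le N^{\beta_I+\eta/2}L_{t,I^c}$ on $\mathcal E_t$. The fraction of pairs with this $I$ is at most $N^{-\beta_I-\eta}$, so they contribute $o(1)$. Hence $\mathbb P(S>0)\ge(\mathbb ES)^2/\mathbb ES^2\to1$. On $\{S>0\}$, some $\mathcal E_t$ occurs. ∎

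We now prove the theorem. We may assume $a,T\ge1$, since $\Lambda_N(K)\ge0$. If $T<a$, replace $a$ by $T$. If $P=1$ and $T>a$, replace $T$ by $a$. Neither change affects $\rho:=\min\{PT,d_P(a)\}$. Write $T=a+q$.

By (A2), some admissible expert $\mathsf e_*$ is not identical to $s_0$. Fix a ball $B_*\subset\mathbb X$ on which $|\mathsf e_*-s_0|\ge c$.

**Step 1: A Partition with Prescribed Boundaries.** Let $i_p=\min(a,1+pP)$ for $0\le p\le q$. Consider the graph on $\{0,\dots,a\}$ with the path edges $\{j-1,j\}$ and the chords $\{0,i_p\}$, without repetitions. Since $i_0=1$, it has at most $T$ edges.

We need affine functions $u_0=0,u_1,\dots,u_a$ with the following property. For each edge $\{i,j\}$, the difference $u_i-u_j$ is nonconstant, and at some interior point of $B_*$ the maximal functions are exactly $u_i$ and $u_j$.

For $P\ge2$, take $u_j(x)=jx^{(1)}+j^2x^{(2)}-j^3$, where $x^{(1)},x^{(2)}$ are the first two coordinates. For each monic cubic $f$, there is an $x$ with $u_j(x)=f(0)-f(j)$ for all $j$. The choice $f(j)=j(j-i)^2$ realizes the edge $\{0,i\}$. The choice $f(j)=(j+1)(j-i)(j-i-1)$ realizes $\{i,i+1\}$. For $P=1$, take $u_j(x)=jx-j^2$ and $f(j)=(j-i)(j-i-1)$.

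An affine change of variable moves all the chosen points into the interior of $B_*$. The property persists under small perturbations of $u=(u_1,\dots,u_a)$. We may therefore also assume that $u$ is generic in $(\mathbb R^{P+1})^a$, where affine functions are identified with their coefficient vectors.

**Step 2: The Boundaries Have $\rho$ Degrees of Freedom.** For an edge $b=\{i,j\}$ with $i<j$, put $\nu_b=(u_j-u_i)/|u_j-u_i|$. By genericity, $\nu_b\ne\pm\nu_{b'}$ for $b\ne b'$.

A velocity $\dot u$ lies in the kernel of the differential of $u\mapsto(\nu_b)_b$ exactly when $\dot u_j-\dot u_i$ is parallel to $u_j-u_i$ on every edge. On the path this reads $\dot u_j-\dot u_{j-1}=c_j(u_j-u_{j-1})$.

The vectors $u_{i_{p-1}},u_{i_{p-1}+1},\dots,u_{i_p}$ number at most $P+1$, so they are linearly independent. By induction on $p$, the chord conditions are therefore equivalent to $c_1=\dots=c_{i_q}$. The kernel has dimension $1+a-i_q$, and the rank is
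$$a(P+1)-(1+a-i_q)=\min\{a(P+1)-1,\ P(a+q)\}=\rho.$$

Choose $\rho$ scalar coordinates of $(\nu_b)_b$ with independent differentials, of which $\rho_b$ belong to $\nu_b$. Discard the edges with $\rho_b=0$. By the submersion theorem, the chosen coordinates take all values in a product of cubes of dimensions $\rho_b$ as $u$ ranges over a small fixed compact neighborhood.

Fix $0<\eta<1/4$. Let $\mathcal T_b$ be a grid of mesh $N^{-1+2\eta}$ in the $b$-th cube, and put
$$h=N^{-1+\eta},\qquad\beta_b=(1-4\eta)\rho_b.$$
Then $|\mathcal T_b|\ge N^{\beta_b+\eta}$ for large $N$. For each $t\in\prod_b\mathcal T_b$, fix a configuration $u=u(t)$ with these coordinates.

**Step 3: The Fitted Model.** For each $j\in\{0,\dots,a\}$, include a copy of every true expert $k$, with gate score $w_k^0+u_j/h$. For each edge $b=\{i,j\}$, include $\mathsf e_*$ with gate score $\log\alpha_b+(u_i+u_j)/(2h)$. This uses at most $(a+1)K_0+T\le K$ experts.

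Let $Z_0=\sum_ke^{w_k^0}$. Direct calculation gives $s_\theta/s_0=1+\sum_b\zeta_{t,b}$, where
$$\zeta_{t,b}=\frac{\alpha_b\psi_b}{1+\sum_{b'}\alpha_{b'}\psi_{b'}}\Big(\frac{\mathsf e_*}{s_0}-1\Big),\qquad\psi_b=\frac{e^{(u_i+u_j)/(2h)}}{Z_0\sum_le^{u_l/h}}.$$
Each $\zeta_{t,b}$ has mean zero. We have $\psi_b(x)\le Ce^{-c|\nu_b(x)|/h}$. By Step 1, $\psi_b\ge c$ on a subset of $B_*$ of volume at least $ch$. So $\mathbb E[\psi_b^2(\mathsf e_*/s_0-1)^2]\asymp h$, uniformly in $t$.

Choose $\alpha_b>0$ such that
$$N\alpha_b^2\,\mathbb E\big[\psi_b^2(\mathsf e_*/s_0-1)^2\big]=2\beta_b\log N.$$
Then $\alpha_b^2\asymp N^{-\eta}\log N\to0$, and the first assumption of Lemma 4 holds.

**Step 4: Distinct Layers Barely Overlap.** For unit vectors $\nu,\nu'\in\mathbb R^{P+1}$ at angle $\varphi$,
$$\int_{\mathbb X}e^{-c(|\nu(x)|+|\nu'(x)|)/h}\,dx\le\frac{Ch^2}{|\sin\varphi|}.\tag{9}$$
Indeed, the integrand increases when $(1,x)$ is multiplied by a factor in $[1/2,1]$. The integral is therefore at most a constant times the corresponding integral over a fixed ball of $\mathbb R^{P+1}$. There, use $\nu$ and $\nu'$ as two of the coordinates. The Jacobian is $|\sin\varphi|$.

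Unless $b=b'$ and $t_b=t'_b$, the vectors $\nu_b(t)$ and $\nu_{b'}(t')$ satisfy $|\sin\varphi|\ge cN^{-1+2\eta}$. By (9),
$$N\,|\mathbb E\zeta_{t,b}\zeta_{t',b'}|\le CN^{-\eta}\log N\to0.$$
Lemma 4 now gives $\Lambda_N(K)\ge((1-4\eta)\rho-\eta)\log N$ with probability tending to one. Since $\eta$ is arbitrary, part (b) follows. For $K_0=1$, maximizing over $a+T=K-1$ matches part (a). ∎

### A.7 Proof of Theorem 3

The selector maximizes $\Lambda_N(K)-\kappa K\log N$, and $\Lambda_N(K_0)\ge0$.

(a) Let $K<K_0$. Lemma 3 gives $\|s_\theta-s_0\|>\epsilon_0$ throughout $\Theta_K$. By (7), for each $\theta$ we have $\mathbb P(\ell_N(\theta)\ge-cN)\le e^{-c'N}$, with uniform constants $c,c'>0$. Using the blocks from Step 1 of Section A.5, we obtain $\Lambda_N(K)\le-cN+C$ for all large $N$, almost surely. So $K$ is eventually not selected.

For $K_0<K\le\bar K$, we have $\lambda_P(K-K_0)<\kappa(K-K_0)$. Theorem 1(a) excludes these orders as well.

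(b) Choose $r<\bar K$ with $\lambda_P(r)>\kappa r$. By Theorem 1, $(\Lambda_N(r+1)-\Lambda_N(1))/\log N\to\lambda_P(r)$ in probability. So order $r+1$ is preferred to order one with probability tending to one.

(c) Let $P\ge2$ and $\kappa^*=P(P+1)/(2P+1)$. For $a\ge1$ and $a+T=r$,
$$\min\{PT,d_P(a)\}\le\frac{P+1}{2P+1}\,PT+\frac P{2P+1}\,d_P(a)=\kappa^*r-\frac P{2P+1}.$$
For $a=0$ the minimum is zero. Hence $\kappa_P(\bar K)<\kappa^*$ for every $\bar K$.

Equality holds in the display for $a=1+Pq$ and $T=1+(P+1)q$, with any integer $q\ge0$. Hence $\kappa_P(\bar K)\to\kappa^*$ as $\bar K\to\infty$. Now apply (a) and (b).

For $P=1$, formula (1) gives $\lambda_1(r)=\lfloor r/2\rfloor$. ∎

### A.8 Proof of Corollary 1

Theorem 1(b) with $a=T=1$ gives $\ell_N(\widehat\theta_N)\ge(P-o_{\mathbb P}(1))\log N$. Use Section A.5 with $\eta=1/2$. By Step 2 there, the net point in the block of $\widehat\theta_N$ is within $\epsilon$ of $s_0$. By Step 3, it is not within $2\delta\epsilon$ of $s_0$. Blocks have diameter $O(1/N)$ in $\|\cdot\|$, so both density bounds follow.

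Now restrict to parameters with $|\nabla(w_k-w_l)|\le\bar N^\beta$ for all $k,l$. Each $\log\mathsf g_k$ is then $\bar N^\beta$-Lipschitz, so $A_k\supset\bar x_k+c\bar N^{-\beta}(\mathbb X-\bar x_k)$. By Lemma 1(a), the tuples of cores have $O(\bar N^{\beta P^2K})$ shapes.

Use this list in Step 2 of Section A.4, and repeat Section A.5 with the net chosen from the restricted family. The supremum of $\ell_N$ over that family is at most $(\beta P^2K+o_{\mathbb P}(1))\log N$. Since $\beta P^2K<P$, the family excludes $\widehat\theta_N$ with probability tending to one. ∎

### A.9 Proof of Proposition 1

Index the classes and $M$ experts by the dihedral group of order $M$, which for $M=2$ is the two-element group. Multiplying alternately by its generating involutions lists the group as $\pi_0,\dots,\pi_{M-1}$, with each $\pi_j\pi_{j-1}^{-1}$ of order two.

At stage $j$, let expert $k$ pass from class $\pi_{j-1}k$ to class $\pi_jk$. Each expert visits each class once. At each stage the experts form $M/2$ pairs that exchange their classes, so there are $\binom M2$ exchanges.

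Choose $c_1<\dots<c_{M-1}$ such that each hyperplane $\{x^{(1)}=c_j\}$ meets the interior of $\mathbb X$. To each exchange $b$ at stage $j$, attach a unit affine function $\nu_b$ close to a positive multiple of $x^{(1)}-c_j$. Let the $\nu_b$ range independently over grids of mesh $N^{-1+2\eta}$ in small, mutually separated patches of the unit sphere. Each patch has dimension $P$.

Let $h=N^{-1+\eta}$, and give every expert gate weight $1/M$. In exchange $b$, set the logit of the new class minus that of the old class equal to $\nu_b/h+\alpha_b$ for one expert and to $\nu_b/h$ for the other. Since each expert visits each class once, this determines its logits.

Every $x\in\mathbb X$ is close to the hyperplanes of at most one stage. With $\sigma$ the logistic function, it follows that
$$\frac{s_\theta}{s_0}=1+\sum_b\zeta_b+O(e^{-c/h}),\qquad\zeta_b=\big[\sigma(\nu_b/h+\alpha_b)-\sigma(\nu_b/h)\big]\big(\mathbf 1\{y=y_b'\}-\mathbf 1\{y=y_b\}\big),$$
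where the first expert in exchange $b$ passes from $y_b$ to $y'_b$.

Each $\zeta_b$ has mean zero. As $\alpha_b\to0$, the bracket equals $(1+o(1))\,\alpha_b\,\sigma'(\nu_b/h)$ uniformly. Put $\beta_b=(1-4\eta)P$, and choose $\alpha_b^2\asymp N^{-\eta}\log N$ so that the first assumption of Lemma 4 holds. The second assumption follows from (9). Since $\eta$ is arbitrary,
$$\Lambda_N(M)\ge\Big(P\binom M2-o_{\mathbb P}(1)\Big)\log N.$$

The one-expert model is a regular multinomial logistic regression, so $\Lambda_N(1)=O_{\mathbb P}(1)$. Order $M$ is therefore preferred to order one, with probability tending to one, whenever $\kappa(M-1)<P\binom M2$. This condition is $\kappa<MP/2$. ∎
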